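# A Short Proof of a Corrected Performance Theorem for Distributed Convex Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neely's algorithm solves a convex program with compact constraint sets and bounded non-negative functions over a tree of processors. Its performance theorem bounds the cost, the disagreement between neighbors, and the constraint violation after $t$ iterations. We derive the first two bounds, with their original constants, from one telescoping sum and without an interior point. The third bound is false as stated: we construct two-node linear programs, of growing dimension, that exceed it by a factor of order $\log t$. Under the original interior point assumption, we restore the claimed $O(1/t)$ rate by multiplying one constant by $\min\{2+\ln t,\,4d+4\}$, where $d$ is the number of queues. The original bound follows unchanged for all sufficiently large values of the control parameter, provided that some feasible point has positive cost.**

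***Index Terms*— Distributed Computing, Convex Optimization, Lyapunov Drift, Subgradient Methods**

## I. Introduction

We consider the distributed algorithm of Neely [1], in which each processor repeatedly solves a local problem and records constraint violations in virtual queues. Theorem 1 of [1] makes three quantitative claims about the time averages of the local solutions. Their cost is at most $O(1/V)$ above the optimum, where $V$ is a control parameter. Neighboring nodes agree to within $O(1/\sqrt t)$. Given an interior point, the inequality constraints hold to within $O(1/t)$. Each claim has explicit constants.

The proof in [1] uses a general drift theorem, a threshold argument for the queue lengths, and a limit of interior points. The simplest later analysis that we know is [2]. It bounds the cost by telescoping, and obtains $O(1/\sqrt t)$ constraint violation from a Lagrange multiplier and a quadratic inequality. Nedić and Ozdaglar [3] obtain $O(1/t)$ violation for the dual subgradient method when all dualized constraints can hold strictly, which is impossible for the agreement constraints used here. Neither analysis gives the third claim of [1].

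This paper does three things. First, it proves the cost and agreement bounds with no threshold argument, limit, optimal multiplier, or interior point. Second, it shows that **the third claim is false with the stated constant**, so the theorem cannot be proved exactly as printed. Third, it proves that claim under the original hypotheses, at the original rate, with a corrected constant. All of the upper bounds come from a single one-step inequality.

The ingredients have the following sources. The telescoping sum appears in [1], [2], and its use for $O(\sqrt t)$ queue bounds is standard [4]. Bounding multipliers by the dual value and an interior point is classical (see [3]). Measuring distance from an earlier iterate, and the resulting recursion on suffix averages, are taken from Shamir and Zhang [5], who credit earlier work of Zhang. Beretta, Cesari, Colomboni, and Paudice [6] showed that the logarithm in last-iterate bounds for the constant-step subgradient method can be replaced by the dimension. Our Lemma 2 is the counterpart of these results for the time-varying queue updates of [1]. We prove it in full, but claim no novelty for the technique. Our counterexample adapts the triangular construction of Harvey, Liaw, Plan, and Randhawa [7].

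Section II states the problem, Section III gives the algorithm and the results, and Section IV contains the proofs.

## II. Problem Formulation

Nodes $1,\ldots,K$ form a connected graph with a spanning tree rooted at node 1. Write $Par(k)$ for the parent of node $k\ge2$ and $Child(k)$ for the set of children of node $k$. The nodes share a public vector $x\in\mathbb R^M$, and node $k$ owns a private vector $p_k$.

*Problem A:*

$$
\begin{aligned}
\text{Minimize:}\quad&\textstyle\sum_{k=1}^K g_k(x,p_k)\\
\text{Subject to:}\quad&f_k(x,p_k)\le b_k&&\text{for all }k\\
&(x,p_k)\in X_k\triangleq(\Omega\cap\Omega_k)\times\Theta_k&&\text{for all }k
\end{aligned}
$$

The hypotheses are those of [1]. The sets $\Omega,\Omega_k,\Theta_k$ are compact and convex, and $\Omega$ lies in the non-negative orthant. The scalar functions $g_k$ and the vector functions $f_k$ are convex, bounded, and non-negative on $X_k$, and $b_k>0$. The problem is feasible, with optimal cost $g^*$. As in [1], the extrema below are taken to be attained, which is automatic for continuous functions.

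Vector inequalities, maxima, and absolute values are entrywise. A scalar added to a vector is added to every entry, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm.

Let $G_{max}$ be the largest cost of a feasible point. Put $B_{max}\triangleq\max_k\|b_k\|^2$, $F_{max}\triangleq\max_k\max_{X_k}\|f_k\|^2$, and

$$
C\triangleq K\Big(2\max_{x\in\Omega}\|\mathbf 1+x\|^2+2\max_{x\in\Omega}\|x\|^2+B_{max}+F_{max}\Big),\qquad \Gamma\triangleq C+VKG_{max},
$$

where $V>0$ is the control parameter.

### A. The Interior Point Assumption

This assumption requires a feasible point $(\hat x,\hat p_1,\ldots,\hat p_K)$ and a number $\epsilon_{max}>0$ with

$$
f_k(\hat x,\hat p_k)\le b_k-\epsilon_{max}\quad\text{for all }k. \tag{1}
$$

The point is chosen to make $\epsilon_{max}$ as large as possible.

## III. The Algorithm and Its Performance

Node $k$ keeps its own copy $x_k$ of the public vector and a queue vector $U_k$. If $k\ge2$, it also keeps queue vectors $Y_k,Z_k$. All queues start at zero. Let $\delta[t]\triangleq1/\sqrt{1+t}$, $H_k\triangleq Y_k-Z_k$ for $k\ge2$, and $H_1\triangleq0$.

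*The Iterative Algorithm [1]:* At time $t=0,1,\ldots$, node $k$ picks any minimizer $(x_k[t],p_k[t])$ over $X_k$ of

$$
Vg_k(x_k,p_k)+2U_k[t]\cdot f_k(x_k,p_k)-2x_k\cdot\Big(H_k[t]-\sum_{j\in Child(k)}H_j[t]\Big). \tag{2}
$$

The queues then become

$$
U_k[t+1]=\max[U_k[t]-b_k,0]+f_k(x_k[t],p_k[t]), \tag{3}
$$

$$
Y_k[t+1]=\max[Y_k[t]-x_k[t]-\delta[t],0]+x_{Par(k)}[t], \tag{4}
$$

$$
Z_k[t+1]=\max[Z_k[t]-x_{Par(k)}[t]-\delta[t],0]+x_k[t]. \tag{5}
$$

Let $x_k^{av}[t],p_k^{av}[t]$ be the averages of the decisions over times $0,\ldots,t-1$. Let $d$ be the total number of scalar queues, and put

$$
\kappa[t]\triangleq\min\{2+\ln t,\ 4d+4\}.
$$

**Theorem 1** (Algorithm Performance). *For every $V>0$ and $t\ge1$, we have $(x_k^{av}[t],p_k^{av}[t])\in X_k$ for all $k$, and the following hold.*

*(a) The cost satisfies*

$$
\sum_{k=1}^K g_k(x_k^{av}[t],p_k^{av}[t])\le g^*+\frac CV. \tag{6}
$$

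*(b) For every $k\ge2$,*

$$
\big\|x_k^{av}[t]-x_{Par(k)}^{av}[t]\big\|\le\frac2{\sqrt t}+\frac{\Gamma\sqrt{t+1}}{2t}. \tag{7}
$$

*(c) Under the interior point assumption, for every $k$,*

$$
f_k(x_k^{av}[t],p_k^{av}[t])\le b_k+\frac{\kappa[t]\,C+VG_{max}}{2\epsilon_{max}t}. \tag{8}
$$

*(d) Under the interior point assumption, for every $k$,*

$$
f_k(x_k^{av}[t],p_k^{av}[t])\le b_k+\frac{\Gamma}{2\epsilon_{max}t}+\frac{\epsilon_{max}}t, \tag{9}
$$

*provided that (i) $(K-1)VG_{max}\ge(\kappa[t]-1)C$, or (ii) $t\le1+\Gamma/(4\epsilon_{max}^2)$, or (iii) $K=1$.*

Theorem 1 of [1] asserts the set constraints, (6), (7), and (9) under the interior point assumption alone. The next result shows that (9), which is inequality (13) there, needs a further hypothesis.

**Theorem 2** (Counterexample). *Let $V>0$, let $n\ge3$ be an integer, and put $T=n^2-n$. There is a linear instance of Problem A with $K=2$ and $M=T$, satisfying the interior point assumption, on which every run of the algorithm gives*

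$$
f_2(x_2^{av}[T],p_2^{av}[T])-b_2\ \ge\ \frac{\ln T}{288}\Big(\frac{\Gamma}{2\epsilon_{max}T}+\frac{\epsilon_{max}}T\Big).
$$

*In particular, (9) fails when $\ln T>288$.*

### A. Discussion

Since $\kappa[t]\le4d+4$, every fixed problem with an interior point has violation $O(1/t)$, as [1] claims. If also $K\ge2$ and $G_{max}>0$, then the whole original theorem holds at all times once

$$
V\ge\frac{(4d+3)C}{(K-1)G_{max}}.
$$

The counterexamples are enormous, so they do not speak against using the algorithm in practice. They do show that a factor depending only on $t$ must grow logarithmically, and that a factor depending only on $d$ must be unbounded. We do not claim that linear growth in $d$ is necessary.

The gap in [1] is at its inequality (21). The drift theorem used there requires the same slack on every queue. It is applied with slack proportional to $\epsilon$ on $U$ and to $\delta[t]$ on $Y,Z$, and a separate bound is read off for each group. But the Lyapunov function is the sum over both groups, so the argument only gives a bound in terms of the smaller slack. In our counterexample, backlog stored in $Y,Z$ drives $U$ past the claimed bound.

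## IV. Performance Analysis

Stack the queues into one vector $Q=(U,Y,Z)\in\mathbb R^d$. For a joint decision $z=(x_k,p_k)_{k=1}^K\in X_1\times\cdots\times X_K$, let $g(z)\triangleq\sum_kg_k(x_k,p_k)$. Stack the arrivals and services in the same order as the queues:

$$
a(z)\triangleq\big(f_k(x_k,p_k);\ x_{Par(k)};\ x_k\big),\qquad s_t(z)\triangleq\big(b_k;\ x_k+\delta[t];\ x_{Par(k)}+\delta[t]\big).
$$

These vectors are non-negative, $s_t(z)$ is non-increasing in $t$, and $\|a(z)\|^2+\|s_t(z)\|^2\le C$. The updates (3)–(5) read

$$
Q[t+1]=\max[Q[t]-s_t(z[t]),0]+a(z[t]). \tag{10}
$$

Define

$$
\Lambda_t(z,P)\triangleq Vg(z)+2P\cdot(a(z)-s_t(z)),\qquad q[t]\triangleq\Lambda_t(z[t],Q[t]).
$$

Up to terms free of $z$, the queues $Y_k,Z_k$ contribute $2H_k[t]\cdot(x_{Par(k)}-x_k)$ to $\Lambda_t(z,Q[t])$. Thus $\Lambda_t(z,Q[t])$ is the sum of the local objectives (2) plus a constant, and

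$$
q[t]=\min_z\Lambda_t(z,Q[t]).
$$

**Lemma 1** (Drift from an Earlier State). *For $0\le r\le\tau$,*

$$
\begin{aligned}
\|Q[\tau+1]-Q[r]\|^2-\|Q[\tau]-Q[r]\|^2&\le C+q[\tau]-\Lambda_\tau(z[\tau],Q[r])\\
&\le C+q[\tau]-q[r].
\end{aligned} \tag{11}
$$

*Proof:* Write $Q,a,s$ for the values at time $\tau$, and put $P=Q[r]$ and $R=\max[Q-s,0]$. We have $R\le Q$, and $|R-P|\le|Q-s-P|$ because $P\ge0$. Since $a\ge0$,

$$
\begin{aligned}
\|R+a-P\|^2&\le\|Q-s-P\|^2+2a\cdot(Q-P)+\|a\|^2\\
&\le\|Q-P\|^2+C+2(Q-P)\cdot(a-s).
\end{aligned}
$$

The last term equals $q[\tau]-\Lambda_\tau(z[\tau],P)$. Finally, $s_\tau\le s_r$ gives $\Lambda_\tau(z[\tau],P)\ge\Lambda_r(z[\tau],P)\ge q[r]$. □

### A. Proof of Theorem 1

The averages lie in $X_k$ because $X_k$ is convex.

*Part (a).* Give every node its part of an optimal solution of Problem A. This joint decision has $a\le s_\tau$, so $q[\tau]\le Vg^*$. Now sum the first inequality of (11) over $\tau<t$, with $r=0$ and $Q[0]=0$:

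$$
\|Q[t]\|^2+V\sum_{\tau<t}g(z[\tau])\le t(C+Vg^*). \tag{12}
$$

Dropping the first term and applying Jensen's inequality gives (6).

*Part (b).* Dropping the second term of (12) instead gives $\|Q[t]\|\le\sqrt{\Gamma t}$. By (10), $Q[t]\ge\sum_{\tau<t}\big(a(z[\tau])-s_\tau(z[\tau])\big)$. Jensen's inequality and $\sum_{\tau<t}\delta[\tau]\le2\sqrt t$ turn this into

$$
f_k(x_k^{av}[t],p_k^{av}[t])\le b_k+\frac{U_k[t]}t,\qquad
\big|x_k^{av}[t]-x_{Par(k)}^{av}[t]\big|\le\frac2{\sqrt t}+\frac{\max[Y_k[t],Z_k[t]]}t. \tag{13}
$$

When $K\ge2$ we have $\Gamma\ge C\ge4M$. The left side of (7) is therefore at most

$$
\frac{2\sqrt M+\sqrt\Gamma}{\sqrt t}\le\frac{2\sqrt\Gamma}{\sqrt t}\le\frac{2+\Gamma/2}{\sqrt t},
$$

which implies (7).

*Part (c).* Evaluating $\Lambda_t(\cdot,Q[t])$ at the interior point (1) gives

$$
q[t]\le VG_{max}-2\epsilon_{max}\,\mathbf 1\cdot U[t]. \tag{14}
$$

So every entry of $U[t]$ is at most $(VG_{max}-q[t])/(2\epsilon_{max})$. By (13), inequality (8) follows from the next lemma.

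**Lemma 2.** *For all $t\ge1$, $q[t]\ge-\kappa[t]\,C$.*

*Proof:* Note that $q[0]=Vg(z[0])\ge0$. Fix $t$ and put $W_r\triangleq Q[t+1]-Q[r]$. For $r\le u\le t$, summing (11) over $\tau=u,\ldots,t$ gives

$$
\|W_r\|^2-\|W_r-W_u\|^2\le\sum_{\tau=u}^t\big(C+q[\tau]-q[r]\big). \tag{15}
$$

Let $S_u$ be the mean of $q[u],\ldots,q[t]$. For $r=u$ the left side of (15) is non-negative, so

$$
q[u]\le S_u+C. \tag{16}
$$

*The logarithmic bound.* For $u<t$, we have $S_{u+1}-S_u=(S_u-q[u])/(t-u)\ge-C/(t-u)$ by (16). Also $S_0\ge q[0]-C\ge-C$. Hence

$$
q[t]=S_t\ge-C-C\sum_{i=1}^t\frac1i\ge-(2+\ln t)C.
$$

*The dimension bound.* Inequality (16) with final time $u+1$ says that $q[u]\le q[u+1]+2C$, for every $u$. Suppose that $q[t]<-(4d+4)C$. For $i=0,\ldots,d+1$, let $u_i$ be the last time $u\le t$ with $q[u]\ge q[t]+4iC$. It exists because $q[0]\ge0$. Since $q$ falls by at most $2C$ per step,

$$
q[t]+4iC\le q[u_i]<q[t]+(4i+2)C,
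$$

and $q[\tau]\le q[u_i]$ for $u_i\le\tau\le t$. For $j>i$ we thus have $u_j\le u_i$ and $q[u_j]>q[u_i]+2C$. Add the cases $(r,u)=(u_j,u_i)$ and $(r,u)=(u_i,u_i)$ of (15):

$$
2\,W_{u_j}\cdot W_{u_i}\le\sum_{\tau=u_i}^t\big(2C+2q[\tau]-q[u_i]-q[u_j]\big)<0.
$$

This gives $d+2$ vectors in $\mathbb R^d$ with pairwise negative inner products, which a classical argument rules out. Choose $\lambda\ne0$ with $\sum_i\lambda_iW_{u_i}=0$ and $\sum_i\lambda_i=0$, so that both signs occur in $\lambda$. Then

$$
w\triangleq\sum_{\lambda_i>0}\lambda_iW_{u_i}=\sum_{\lambda_j<0}|\lambda_j|W_{u_j},
$$

and the inner product of the two expressions gives $\|w\|^2<0$, a contradiction. □

*Part (d).* Put $\rho\triangleq\Gamma/(2\epsilon_{max})+\epsilon_{max}$. In case (i), $\kappa[t]C+VG_{max}\le\Gamma$, so (8) implies (9). In the other cases it suffices, by (13), to show that $\|Q[t]\|\le\rho$. In case (ii), $\|Q[t]\|^2\le\Gamma t\le\rho^2$. In case (iii), $Q=U$, and (11) with $r=0$ and (14) give

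$$
\|Q[\tau+1]\|^2\le\|Q[\tau]\|^2-2\epsilon_{max}\|Q[\tau]\|+\Gamma.
$$

The convex function $y^2-2\epsilon_{max}y+\Gamma$ is at most $\rho^2$ at $y=0$ and at $y=\rho$, and hence between them. Induction on $\tau$ completes the proof of Theorem 1. □

### B. Proof of Theorem 2

*The instance.* Put $N=n^2$, so that $T=N-n$, and number the coordinates $j=0,\ldots,T-1$. Define

$$
c_j\triangleq\frac N{N-j},\qquad\sigma_t\triangleq\sum_{j<t}c_j.
$$

The $c_j$ increase strictly and lie in $[1,n]$. Since $N-j$ runs through $n+1,\ldots,n^2$, comparison with integrals gives

$$
N\ln(n-1)\le\sigma_T\le N\ln n,\qquad\sum_jc_j^2\le N^2. \tag{17}
$$

Let $c=(c_0,\ldots,c_{T-1})$. For $0\le i<T$, let

$$
v_i\triangleq(0,\ldots,0,\ 4N,\ c_{i+1},\ldots,c_{T-1}),
$$

with $4N$ in coordinate $i$. The vectors $v_i-c$ form a triangular matrix with nonzero diagonal, so $c,v_0,\ldots,v_{T-1}$ are the vertices of a simplex.

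Take $\Omega=\Omega_2$ to be this simplex and $\Omega_1=\{c\}$. Each $\Theta_k$ is a single point, and we omit the private variables. Let $b_1=b_2=N$ and $f_1=g_1=0$. Let $f_2,g_2$ be the affine functions on the simplex with these vertex values:

| | $c$ | $v_0$ | $v_i$ for $i\ge1$ |
|---|---|---|---|
| $f_2$ | $0$ | $N+c_0$ | $N+c_i$ |
| $\frac V2g_2$ | $3N^2$ | $0$ | $1$ |

All hypotheses of Section II hold. The only feasible point is $c$, so $\epsilon_{max}=N$ and $VG_{max}=6N^2$. On $\Omega$ we have $\|x\|^2\le17N^2$ and $\|\mathbf 1+x\|\le n+\sqrt{17}N\le5N$. Also $B_{max}=N^2$ and $F_{max}\le4N^2$. Therefore $C\le178N^2$, $\Gamma\le190N^2$, and

$$
\frac\Gamma{2\epsilon_{max}}+\epsilon_{max}\le96N. \tag{18}
$$

*The trajectory.* Node 1 always picks $c$. With $D\triangleq Z_2-Y_2$, node 2 minimizes the affine function

$$
\phi_t(x)\triangleq\tfrac V2g_2(x)+U_2[t]f_2(x)+D[t]\cdot x.
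$$

We show by induction that $v_t$ is its unique minimizer for $0\le t<T$. It suffices to compare vertices. At $t=0$ the queues vanish, and the claim follows from the table.

Let $1\le t<T$, and suppose the claim holds at earlier times. Then (3) gives $U_2[t]=N+\sigma_t\le N(1+\ln n)\le Nn$.

Next follow coordinate $j$ of (4) and (5). In that coordinate, node 2 picks $c_j$ before time $j$, picks $4N$ at time $j$, and picks $0$ afterwards. So the two queues are equal, and at most $c_j$, through time $j$. If $j<t$, then at time $j+1$ the $Y$ queue holds $c_j$ and the $Z$ queue holds $4N$. At each later step $\tau<t$, the first gains $c_j-\delta[\tau]\ge0$ and the second loses $c_j+\delta[\tau]\le2c_j$. Neither is truncated at zero, because the first stays at least $1$ and the second loses at most $2c_j(N-j)=2N$ in total. The $\delta$ terms cancel in the difference, leaving

$$
D_j[t]=0\quad(j\ge t),\qquad D_j[t]=4N-c_j-2c_j(t-j-1)\ge2N\quad(j<t).
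$$

For $i\ge t$ we get $\phi_t(v_i)=1+U_2[t](N+c_i)$, which increases strictly with $i$. Since $U_2[t]c_t\le Nn^2=N^2$,

$$
\phi_t(v_t)<NU_2[t]+2N^2.
$$

The remaining vertices have larger values:

$$
\phi_t(v_i)\ge NU_2[t]+4ND_i[t]\ge NU_2[t]+8N^2\qquad(i<t),
$$

$$
\phi_t(c)\ge3N^2+2N\sigma_t\ge NU_2[t]+2N^2.
$$

This completes the induction.

*The violation.* Since $f_2$ is affine and $T\le(n-1)^3$, inequality (17) gives

$$
f_2(x_2^{av}[T])-b_2=\frac{\sigma_T}T\ge\frac{N\ln T}{3T}.
$$

Together with (18), this proves Theorem 2. □

## V. Conclusions

One drift inequality is enough to analyze the algorithm of [1]. Centered at the empty initial state, it gives the original cost and agreement bounds. Centered at later states and combined with an interior point, it gives $O(1/t)$ constraint violation with a dimension-dependent constant, and $O((\log t)/t)$ violation with no extra dimension factor. The constant printed in [1] is valid in the cases of Theorem 1(d), but not in general.
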